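# The Exact Pareto Frontier between $L^2$-Loss and Wasserstein Disparity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair machine learning needs to know how much accuracy each level of statistical disparity costs. Xu and Strohmer stated that, for the pairwise Wasserstein disparity, the Pareto frontier is a line traced by the geodesics to the Wasserstein barycenter. We show that this fails already for three Gaussian groups in the plane, and we determine the frontier in every dimension and for an arbitrary sensitive variable. (1) The Pareto optimal predictors are resolvents of reversible Markov chains that move between the groups. (2) The frontier lies between two explicit curves determined by its endpoints. Both curves are best possible, and they reduce to the stated line exactly when an incompatibility index vanishes. (3) Up to closure, we characterize all curves that occur as Pareto frontiers. For finitely many Gaussian groups, the optimal predictors are affine and are given by a semidefinite program.

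## 1. Introduction

Automated predictions inform decisions on credit, admission and employment. Such a prediction is often a vector of scores, and the population often contains many sensitive groups. *Statistical parity* asks that the prediction be independent of the sensitive variable. Since exact parity can be expensive, a practitioner needs the whole trade-off between error and disparity, together with the predictors that attain it.

Let $X$ be the features, $Y\in\mathbb R^n$ the response, and $Z$ the sensitive variable, with law $\lambda$. Put $M:=\mathbb E(Y|X,Z)$. For a learning outcome $U$ with sensitive marginals $\nu_z:=\mathcal L(U|Z=z)$, define
$$
L(U):=\|M-U\|_2,\qquad D(U)^2:=\iint \mathcal W_2^2(\nu_z,\nu_{z'})\,d\lambda(z)d\lambda(z'),\qquad V(U)^2:=\inf_{\eta}\int \mathcal W_2^2(\nu_z,\eta)\,d\lambda(z).
$$
For a predictor $U=f(X,Z)$, the excess squared error is $L(U)^2$. The quantity $D(U)$ is the *Wasserstein disparity*. We write $\mu_z$ for the marginals of $M$, and set
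$$V:=V(M),\qquad \Delta:=D(M).$$

The least loss under exact parity is $V$, and it is attained by transport to the barycenter [5, 9, 16]. The main theorem of Xu and Strohmer [16, Theorem 4.1] states that, for absolutely continuous marginals in any dimension, every predictor satisfies
$$
V\le L(U)+\tfrac1{\sqrt2}D(U),\tag{1}
$$
with equality exactly along the geodesics to the barycenter. Its proof uses the identity $D(U)^2=2V(U)^2$. This identity holds on the real line and for two groups. In general it fails, and so does (1).

**Remark 1.1 (Three Gaussian groups in the plane).** Take three equally likely groups with $\mu_j=\mathcal N(0,R_j^2)$, where
$$
R_j=I+\tfrac12F_j,\qquad F_j=\begin{pmatrix}\cos\theta_j&\sin\theta_j\\ \sin\theta_j&-\cos\theta_j\end{pmatrix},\qquad \theta_j=\tfrac{2\pi j}3.
$$
The $R_j$ average to $I$, so the barycenter is $\mathcal N(0,I)$ and $V^2=\frac12$ (see (OT3) below). For $i\ne j$, the matrix $R_iR_j^2R_i$ has trace $17/8$ and determinant $(9/16)^2$. Its square root therefore has trace $\sqrt{13}/2$, and $\mathcal W_2^2(\mu_i,\mu_j)=5-\sqrt{13}$. Hence $\Delta^2=\frac23(5-\sqrt{13})<1=2V^2$, and $U=M$ violates (1).

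This paper replaces (1) by a sharp inequality that is always valid, and replaces the geodesics by the predictors that are optimal.

### 1.1 Optimization Problems with a Disparity Constraint

**Problem 1 (Pareto frontier).** For $d\ge0$, find
$$\ell(d):=\inf\{L(U):D(U)\le d\}.$$

**Problem 2 (Penalized form).** For $0<t<1$, find
$$
H(t):=\inf_U J_t(U),\qquad J_t(U):=\frac{L(U)^2}{t}+\frac{D(U)^2}{2(1-t)}.
$$

We call $H$ the *profile*. It determines $\ell$ by Lemma 2.2. The normalization comes from the identity
$$
\inf_{0<u<1}\Big(\frac{a^2}{u}+\frac{b^2}{1-u}\Big)=(a+b)^2,\qquad a,b\ge0,\tag{2}
$$
by which the linear frontier of [16] corresponds to the constant profile $H\equiv V^2$.

### 1.2 Challenges and Contributions

Existing descriptions of the trade-off avoid the curvature of Wasserstein space in one of two ways.

1. Chzhen and Schreuder [6] measure disparity by $V(U)$ and prove that geodesics are optimal. Their geometric lemma holds in general metric spaces, but it solves Problem 1 only where $D(U)=\sqrt2\,V(U)$.
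2. Recent results on pairwise disparities concern scalar predictions. Generali Lince et al. [7] treat two groups, with or without access to $Z$. Wang, Zhang and Wong [15] constrain the largest pairwise distance and work with quantile functions.

For vector outputs, Li et al. [10] post-process toward an approximate barycenter. To our knowledge, Problem 1 has not been solved for $n\ge2$ and three or more groups. The obstacle is that the pairwise optimal plans need not come from one joint coupling. We measure this by the *incompatibility index*
$$
\kappa:=\frac{2V^2}{\Delta^2}-1\in[0,1].
$$
Our contributions are as follows.

1. **Optimal predictors.** Theorem 3.1 gives a spectral formula for the frontier. For absolutely continuous marginals, the optimal predictor is unique and deterministic, and equals $(1-t)(I-tP)^{-1}M$ for an optimal reversible Markov operator $P$.
2. **Sharp inequality.** Theorem 4.1 proves, with no regularity assumption, that
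$$
V\le\max_{0\le p\le\kappa}\Big\{\sqrt{1-p^2}\,L(U)+\sqrt{\tfrac{1+p}{2}}\,D(U)\Big\}.\tag{3}
$$
For $\kappa=0$ this is (1). The theorem also bounds the frontier from above, and both bounds are sharp for every $\kappa$ and $d$. Theorem 4.2 determines which points of the geodesic are Pareto optimal.
3. **All frontiers.** Theorem 5.1 characterizes the closure of the set of all profiles, and hence of all Pareto frontiers.
4. **Gaussian groups.** Theorem 6.1 reduces the problem to a semidefinite program. Unless the barycentric maps commute, no interior point of the geodesic is Pareto optimal.

Several ingredients are known. The bounds $0\le\kappa\le1$ appear, for discrete measures, in von Lindheim [11, Propositions 4.2 and 4.3], and Lemma 2.1(b) is an operator form of [11, Remark 4.6]. Reversible chains and their resolvents entered metric geometry with Ball [3], and Andoni, Naor and Neiman [2] studied such chains in Wasserstein space. Sums of pairwise Wasserstein distances serve as Dirichlet energies in [13]. The resolvent in Lemma 3.1 is the familiar solution of graph-regularized least squares [17].

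Sharpness is understood over all dimensions and numbers of groups. We do not determine the extremal curves when these are fixed, although Remark 4.1 gives cases of equality with three groups in the plane.

### 1.3 Setting and Notation

Throughout, $Y$ is square integrable and $Z$ takes values in a Polish space $\mathcal Z$. An *instance* is a joint law of $(Z,M)$. Every such law with $M\in L^2$ occurs, by taking $X=Y=M$. We assume $\Delta>0$, since otherwise $M$ is already fair.

An *outcome* is a square-integrable random vector $U\in\mathbb R^n$ defined jointly with $(Z,M)$, possibly on a larger probability space. We identify it with the law of $(Z,M,U)$. Outcomes include all predictors $f(X,Z)\in L^2$ and all randomized predictors. An outcome is *Pareto optimal* if no outcome lowers one of $L,D$ without raising the other. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and $\perp$ for independence.

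### 1.4 Paper Organization

Section 2 expresses disparity through Markov operators. Section 3 identifies the optimal predictors, and Section 4 gives the sharp bounds. Section 5 describes all frontiers, and Section 6 treats Gaussian marginals. The longer proofs are in the appendices.

## 2. Preliminaries on Optimal Transport and Matchings

### 2.1 Standard Facts

**(OT1)** Optimal plans for $\mathcal W_2$ exist and can be chosen measurably in their marginals [14, Corollary 5.22]. The infimum defining $V(U)$ is attained, and a minimizer is called a barycenter [8].

**(OT2)** If $\mu$ is absolutely continuous, a coupling of $\mu$ and $\nu$ with finite second moments is optimal if and only if it is induced by the gradient of a convex function [4, 14].

**(OT3)** For centered Gaussians, $\mathcal W_2^2=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}$. The barycenter of finitely many non-degenerate $\mathcal N(m_z,\Sigma_z)$ with weights $\lambda_z$ is $\mathcal N(\bar m,\Sigma)$. Here $\bar m=\sum_z\lambda_zm_z$, and $\Sigma$ is the unique positive definite solution of $\sum_z\lambda_z(\Sigma^{1/2}\Sigma_z\Sigma^{1/2})^{1/2}=\Sigma$ [1, 12].

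By (OT1), we may fix an outcome $B\perp Z$ with $\|M-B\|_2=V$. Since $D(U)=0$ means $U\perp Z$, we have $\ell(0)=V$. The *geodesic outcomes* are
$$G_t:=(1-t)M+tB.$$
The triangle inequality gives $|V(U)-V(U')|\le\|U-U'\|_2$.

### 2.2 Matchings

A *state* is a random element $S$ of a Polish space of which $Z$ and $M$ are Borel functions. If $U$ is a function of the state and $S_i$ is a copy of $S$, then $U_i$ denotes the value of $U$ at $S_i$.

**Definition 2.1 (Matching).** A *matching* of $S$ is a pair $(S_0,S_1)$ of copies of $S$ such that

1. $(S_0,S_1)$ and $(S_1,S_0)$ have the same law;
2. $Z_1\perp S_0$.

A pair satisfying the first condition is called *exchangeable*. It defines a self-adjoint contraction $PU:=\mathbb E(U_1|S_0)$ on the $\mathbb R^n$-valued $L^2$ functions of the state. It also extends to a stationary reversible Markov chain $(S_m)_{m\ge0}$, for which
$$
\tfrac12\mathbb E\|U_0-U_m\|^2=\langle U,(I-P^m)U\rangle.\tag{4}
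$$
We refer to the pair by its operator $P$. Let $\sigma_P$ be the spectral measure of $M$ on $[-1,1]$, so that $\langle M,\phi(P)M\rangle=\int\phi\,d\sigma_P$. Put
$$d\tau_P(p):=(1-p)\,d\sigma_P(p).$$

**Lemma 2.1 (Disparity as a Dirichlet form).** *Let $U$ be a square-integrable function of a state $S$.*

*(a) We have $\frac12D(U)^2=\min_P\langle U,(I-P)U\rangle$, where $P$ ranges over matchings of $S$. A minimizer is called optimal for $U$.*

*(b) Every matching satisfies $V(U)^2\le\langle U,(I-P^2)U\rangle$.*

*(c) Two copies of $(Z,M,B)$ that share $B$ and are conditionally independent given $B$ form a matching $P_B$. It satisfies $P_BM=B$ and $\tau_{P_B}=V^2\delta_0$.*

*Proof.* See Appendix A. ∎

In particular, every matching satisfies
$$
\tau_P([-1,1])\ge\frac{\Delta^2}2,\qquad \int(1+p)\,d\tau_P\ge V^2.\tag{5}
$$
The first bound, applied to $P_B$, gives $\kappa\ge0$. The second, applied to a matching optimal for $M$, gives $\kappa\le1$.

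Moreover, $\kappa=0$ if and only if $P_B$ is optimal for $M$. This says that coupling through the barycenter is optimal for almost every pair of groups, as for the compatible families of [12].

### 2.3 Duality

For a bounded function $H\ge0$ on $(0,1)$, define
$$
\Lambda H(d):=\Big(\sup_{0<t<1}\Big\{tH(t)-\frac{t\,d^2}{2(1-t)}\Big\}\Big)^{1/2}.\tag{6}
$$

**Lemma 2.2 (Existence and duality).** *Problems 1 and 2 have solutions, and their solution sets are convex under mixtures. The profile is continuous, and $\ell=\Lambda H$. Every solution of Problem 2 is Pareto optimal. For $0<d<\Delta$, every solution of Problem 1 solves Problem 2 for some $t$.*

*Proof.* See Appendix A. ∎

## 3. Resolvent Characterization of the Pareto Optimal Learning Outcome

For a finite positive measure $\tau$ on $[-1,1]$, write
$$h_\tau(t):=\int\frac{d\tau(p)}{1-tp}.$$
We first solve Problem 2 with the matching held fixed.

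**Lemma 3.1 (Resolvent lemma).** *Let $P$ be any exchangeable pair and $0<t<1$. Among functions of the state,*
$$
Q_{t,P}(U):=\frac{\|M-U\|_2^2}{t}+\frac{\langle U,(I-P)U\rangle}{1-t}
$$
*has the unique minimizer $(1-t)(I-tP)^{-1}M$. The minimum is*
$$
h_{\tau_P}(t)=(1-t)\sum_{m\ge1}t^{m-1}\cdot\tfrac12\mathbb E\|M_0-M_m\|^2.\tag{7}
$$

*Proof.* We have
$$
tQ_{t,P}(U)=\frac{\langle U,(I-tP)U\rangle}{1-t}-2\langle U,M\rangle+\|M\|_2^2,
$$
and $I-tP\succeq(1-t)I$. This gives the minimizer and the minimum $\frac1t\int\big(1-\frac{1-t}{1-tp}\big)d\sigma_P$. Now use (4) and
$$
\frac1t\Big(1-\frac{1-t}{1-tp}\Big)=\frac{1-p}{1-tp}=(1-t)\sum_{m\ge1}t^{m-1}(1-p^m).\qquad∎
$$

**Theorem 3.1 (Resolvent characterization of the Pareto frontier).** *For every instance,*
$$
H(t)=\min_P\int\frac{d\tau_P(p)}{1-tp},\tag{8}
$$
*where $P$ ranges over matchings of all states. If $\mu_z$ is absolutely continuous for $\lambda$-a.e. $z$, then the following also hold.*

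1. *Problems 1 and 2 have unique solutions. Each has the form $\nabla\varphi_Z(M)$, with $\varphi_z$ convex.*
2. *The minimum in (8) is attained by a matching of $(Z,M)$. For every such minimizer $P$, the solution of Problem 2 is*
$$
f_t=(1-t)(I-tP)^{-1}M=(1-t)\sum_{m\ge0}t^m\,\mathbb E(M_m|Z_0,M_0).\tag{9}
$$
3. *The Pareto optimal outcomes are exactly $M$, $B$, and the $f_t$ with $0<t<1$.*

*Proof.* By Lemma 2.1(a), $J_t(U)\le Q_{t,P}(U)$ for every matching, with equality when $P$ is optimal for $U$. Lemma 3.1 then gives $H\le h_{\tau_P}$ for all matchings $P$. If $U$ solves Problem 2 and $P$ is a matching of $(Z,M,U)$ optimal for $U$, then $H(t)=Q_{t,P}(U)\ge h_{\tau_P}(t)$. This proves (8).

Assume absolute continuity, and let $U$ solve either problem. Replacing each conditional law of $(M,U)$ given $Z=z$ by an optimal plan leaves $D$ unchanged. This cannot lower $L$, so almost every conditional law is already optimal. By (OT2), $U=\nabla\varphi_z(M)$ given $Z=z$. In particular, $U=\mathbb E(U|Z,M)$ is a measurable function of $(Z,M)$.

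The equal mixture of two solutions is again a solution, hence also a function of $(Z,M)$. The two solutions must therefore agree almost surely. This proves the first item.

The proof of (8) can now use the state $(Z,M)$. For any minimizing $P$, the outcome (9) satisfies $J_t\le Q_{t,P}=H(t)$, so it is the unique solution. This proves the second item. The third follows from uniqueness and Lemma 2.2. ∎

**Remark 3.1 (Intuition: a walk between groups).** Start from an individual, draw a random group, and move to the matched individual in that group. Repeat, stopping before each move with probability $1-t$. The optimal prediction is the expected value of $M$ where the walk stops. For $P=P_B$, the walk stays among individuals with the same barycentric image, and (9) equals $G_t$. For other matchings, a walk that returns to its first group may return to a different individual.

**Corollary 3.1 (Monotonicity of the profile).** *The function $(V^2-H(t))/(1-t)$ is non-increasing, and*
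$$
\frac{\Delta^2}2\le H(t)\le H^+(t):=\min\Big\{V^2,\frac{\Delta^2}{2(1-t)}\Big\}.\tag{10}
$$
*Consequently, $\Delta\le\sqrt2\,L(U)+D(U)$ for every outcome $U$.*

*Proof.* The upper bounds come from $P=P_B$ and from $U=M$. For $|p|\le1$,
$$
\frac{(1-t)p}{(1-tp)^2}+\frac1{1-tp}-(1+p)=\frac{tp^2(2-t-tp)}{(1-tp)^2}\ge0.
$$
Integrating against $\tau_P$ and using (5) gives $(1-t)h_{\tau_P}'\ge V^2-h_{\tau_P}$. So $(V^2-h_{\tau_P})/(1-t)$ is non-increasing, and so is its supremum over $P$.

Since $H\le V^2$, it follows that $H$ is non-decreasing. Thus (5) gives $H(t)\ge H(s)\ge\Delta^2/(2(1+s))$ for $s<t$. Let $s\to0$ to obtain (10). The last claim follows from (2). ∎

## 4. Sharp Bounds on the Pareto Frontier

The frontier joins the points $(d,\ell)=(0,V)$ and $(\Delta,0)$. Our main result determines how far it can move between them. For $0\le d\le\Delta=V\sqrt{2/(1+\kappa)}$, define
$$
\ell^-(d):=\inf_{0\le p\le\kappa,\ p<1}\frac{V-d\sqrt{(1+p)/2}}{\sqrt{1-p^2}},
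\qquad
\ell^+(d):=\begin{cases}V-\dfrac d{\sqrt2},& d\le\dfrac{\sqrt2\,V}{1+\kappa},\\[3mm] \sqrt{\dfrac\kappa2(\Delta^2-d^2)},& d\ge\dfrac{\sqrt2\,V}{1+\kappa}.\end{cases}
$$

**Theorem 4.1 (Sharp two-sided bounds).** *In every instance, every outcome satisfies (3), and*
$$\ell^-(d)\le\ell(d)\le\ell^+(d),\qquad 0\le d\le\Delta.$$
*Both bounds are best possible. Fix $V>0$, $\kappa\in[0,1]$ and a sign. Then there is a sequence of instances with this value of $V$, finitely many groups and absolutely continuous marginals, whose indices tend to $\kappa$ and whose frontiers tend to $\ell^\pm(d)$ at every $d\in[0,\Delta]$.*

*Proof.* See Appendix B. ∎

The next result identifies where the geodesic description of [16] is valid.

**Theorem 4.2 (Optimality of the geodesics).** *For $0<t<1$, the outcome $G_t$ is Pareto optimal if and only if $H(t)=V^2$. In that case $P_B$ is optimal for $G_t$. The set of such $t$ is $[t_c,1)\cap(0,1)$ for some $t_c\in[\frac{\kappa}{1+\kappa},1]$. Moreover, the following are equivalent:*

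1. *inequality (1) holds for every predictor;*
2. *every $G_t$ is Pareto optimal;*
3. *$\kappa=0$.*

*Proof.* See Appendix B. ∎

**Remark 4.1 (Equality with three groups in the plane).** Let $N\ge2$ and $\theta=2\pi/(3N)$. Let $M=e^{i\theta a}\in\mathbb C$, with $a$ uniform modulo $3N$, and let $Z=a\bmod3$. Adding a uniform element of $\{-1,0,1\}$ to $a$ defines a matching with $PM=\rho M$, where $\rho=(1+2\cos\theta)/3$. It pairs nearest points, so $\Delta^2=2(1-\rho)$. Lemma 2.1(b) gives $V^2\le1-\rho^2$.

Conversely, given $B$, draw independently one point $x_j$ from each group. At most two of the three pairs are adjacent on the polygon. By Lemma 2.1(c) and (4),
$$
V^2\ge\tfrac19\,\mathbb E\sum_{j<j'}|x_j-x_{j'}|^2\ge\tfrac19\big(2(2-2\cos\theta)+2-2\cos2\theta\big)=1-\rho^2.
$$
Hence $\kappa=\rho$, which tends to $1$ as $N\to\infty$.

For $U=cM$ with $0\le c\le1$, the expression maximized in (3) equals $V$ at $p=\kappa$. It is concave in $p$, and its derivative at $\kappa$ is $(c(1+\kappa)-2\kappa)/(2V)$. So (3) is an equality for all $c\in[2\kappa/(1+\kappa),1]$.

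**Remark 4.2 (Cost of following the geodesic).** At tolerance $d\le\Delta$, the predictor of [16, Corollary 4.1] has loss $V-d/\sqrt2$. By Corollary 3.1, this exceeds $\ell(d)$ by at most $V(1-(1+\kappa)^{-1/2})$. The bound is attained at $d=\Delta$, where the optimal loss is zero.

## 5. Spectral Characterization of All Pareto Frontiers

Normalize $V=1$, and let
$$
\mathcal T:=\Big\{\tau\text{ a finite positive measure on }[-1,1]:\ \int(1+p)\,d\tau\ge1\Big\}.
$$
By (5), (8) and Lemma 2.1(c), every profile is a lower envelope of functions $h_\tau$ with $\tau\in\mathcal T$, one of which is $h_{\delta_0}\equiv1$. Up to closure, there is no other restriction.

**Theorem 5.1 (Characterization of all frontiers).** *For $H:(0,1)\to\mathbb R$, the following are equivalent:*

1. *$H$ is a pointwise limit of a sequence of profiles of instances with $V=1$;*
2. *the same holds with finitely many equally likely groups and absolutely continuous marginals;*
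3. *$H=\inf_{\tau\in\mathcal A}h_\tau$ for some set $\mathcal A\subset\mathcal T$ that contains $\delta_0$.*

*In that case, the frontiers of the approximating instances converge to $\Lambda H(d)$ for every $d>0$.*

*Proof.* See Appendix C. ∎

**Remark 5.1 (Intuition of the construction).** The groups are the cosets of a Hamming-type code in a binary cube, with one block of coordinates for each prescribed measure $\tau$. Flipping a random coordinate of a block moves to a uniformly random group. We embed the cube so that this matching has value close to $h_\tau$. The main step is to show that no other matching does better than the best block.

## 6. Pareto Frontier with Gaussian Marginals

Let $\mathcal Z$ be finite with weights $\lambda_z>0$, and let $\mu_z=\mathcal N(m_z,\Sigma_z)$ with $\Sigma_z\succ0$. By (OT2) and (OT3), $M=m_Z+R_Z(B-\bar m)$ for symmetric matrices $R_z\succ0$. Consider the semidefinite program
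$$
\begin{aligned}
\text{minimize}\quad&\sum_z\lambda_z\big(\operatorname{tr}C_z-2(1-t)\operatorname{tr}K_z\big)-t\sum_{z,z'}\lambda_z\lambda_{z'}\operatorname{tr}K_{zz'}\\
\text{subject to}\quad&\begin{pmatrix}\Sigma_z&K_z\\K_z^T&C_z\end{pmatrix}\succeq0,\qquad\begin{pmatrix}C_z&K_{zz'}\\K_{zz'}^T&C_{z'}\end{pmatrix}\succeq0\qquad\text{for all }z,z'.
\end{aligned}\tag{11}
$$

**Theorem 6.1 (Optimal affine maps).** *For $0<t<1$, program (11) has a solution, and every solution gives*
$$f_t=(1-t)m_Z+t\bar m+K_Z^T\Sigma_Z^{-1}(M-m_Z).$$
*If the $R_z$ commute, then $f_t=G_t$ for all $t$. Otherwise, no $G_t$ with $0<t<1$ is Pareto optimal.*

*Proof.* For an outcome $U$, let $a_z$ and $C_z$ be its conditional mean and covariance, and let $K_z=\operatorname{Cov}(M,U|Z=z)$. Let $K_{zz'}$ be the cross-covariance of an optimal plan between $\nu_z$ and $\nu_{z'}$. These matrices are feasible. Expanding squares shows that $t(1-t)J_t(U)$ equals the objective of (11) plus
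$$
(1-t)\sum_z\lambda_z\big(\operatorname{tr}\Sigma_z+\|m_z-a_z\|^2\big)+\frac t2\sum_{z,z'}\lambda_z\lambda_{z'}\|a_z-a_{z'}\|^2.
$$
The last expression is minimized at $a_z=(1-t)m_z+t\bar m$.

Conversely, any means and any feasible point define an outcome that is jointly Gaussian with $M$ given $Z$. Its value of $t(1-t)J_t$ is at most the same sum, because the second constraints provide Gaussian couplings of its marginals. Hence the moments of $f_t$ solve (11), and every solution of (11), with the optimal means, defines a conditionally Gaussian solution of Problem 2.

By Theorem 3.1, this outcome is $f_t$ and equals its conditional expectation given $(Z,M)$. That expectation is the stated formula.

Next, put $A_z=(1-t)R_z+tI$ for $0\le t<1$. The matching $P_B$ couples the marginals of $G_t$ by affine maps with linear parts $A_{z'}A_z^{-1}$. By (OT2), it is optimal for $G_t$ if and only if all these matrices are symmetric positive semidefinite. This happens exactly when the $R_z$ commute.

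If they commute, the case $t=0$ gives $\kappa=0$. Then $H\equiv V^2$ by (10), so $G_t$ solves Problem 2 and equals $f_t$. If they do not commute, apply Theorem 4.2. ∎

## Appendix A: Proof of Results in Section 2

### A.1 Proof of Lemma 2.1

(a) In a matching, $Z_0$ and $Z_1$ are independent with law $\lambda$. Given $(Z_0,Z_1)=(z,z')$, the pair $(U_0,U_1)$ couples $\nu_z$ and $\nu_{z'}$, because $Z_1\perp S_0$ and $Z_0\perp S_1$. Hence $\mathbb E\|U_0-U_1\|^2\ge D(U)^2$.

For equality, draw $Z_0,Z_1$ independently, and draw $(U_0,U_1)$ from a measurably chosen optimal plan. Then draw each $S_i$, conditionally independently, from the law of $S$ given $(Z,U)=(Z_i,U_i)$. Both $(S_0,Z_1)$ and $(S_1,Z_0)$ have law $\mathcal L(S)\otimes\lambda$. Averaging the law of the pair with its transpose gives a matching of cost $D(U)^2$. Apply (4).

(b) The variable $(PU)_0=\mathbb E(U_1|S_0)$ is independent of $Z_1$. Given $Z_1=z$, the pair $(U_1,(PU)_0)$ therefore couples $\nu_z$ with a law that does not depend on $z$. So
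$$V(U)^2\le\mathbb E\|U_1-(PU)_0\|^2=\|U\|_2^2-\|PU\|_2^2.$$

(c) The pair is exchangeable. Given $S_0$, the law of $Z_1$ is $\mathcal L(Z|B)=\lambda$, so the pair is a matching. Its operator is the orthogonal projection $\mathbb E(\cdot|B)$. By (b),
$$V^2\le\|M-\mathbb E(M|B)\|_2^2\le\|M-B\|_2^2=V^2.$$
Thus $P_BM=B$. The measure $\sigma_{P_B}$ is supported on $\{0,1\}$ and has mass $V^2$ at $0$. ∎

### A.2 Proof of Lemma 2.2

Let $\pi$ be the law of $S=(Z,M,U)$. The functional $L^2$ is affine and weakly lower semicontinuous in $\pi$. Its sublevel sets are tight, since the law of $(Z,M)$ is fixed and $\|U\|_2\le\|M\|_2+L(U)$.

A matching of $\pi$ is a symmetric law whose $(S_0,Z_1)$-marginal is $\pi\otimes\lambda$. This condition is jointly linear and weakly closed in $\pi$ and the matching. By Lemma 2.1(a), $D^2$ is therefore convex.

If $\pi_j\to\pi$ weakly, their optimal matchings are tight, and every limit point is a matching of $\pi$. The cost $\|U_0-U_1\|^2$ is continuous and nonnegative, so $D^2$ is lower semicontinuous. Existence and convexity of the solution sets follow.

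The same facts show that $\Phi(s):=\ell(\sqrt s)^2$ is finite, convex, non-increasing and lower semicontinuous on $[0,\infty)$. It vanishes exactly for $s\ge\Delta^2$, since $L(U)=0$ forces $U=M$. With $\gamma=t/(2(1-t))$, we have
$$tH(t)=\min_{s\ge0}\{\Phi(s)+\gamma s\}.$$
The Fenchel–Moreau theorem now gives $\ell=\Lambda H$. The multiplier $\gamma=0$ is covered by the limit $t\to0$.

For $0<d<\Delta$, the function $\Phi$ has a subgradient $-\gamma<0$ at $d^2$. Any solution of Problem 1 then satisfies $L^2+\gamma D^2\le\Phi(d^2)+\gamma d^2=tH(t)$, so it solves Problem 2. Solutions of Problem 2 are Pareto optimal because both weights in $J_t$ are positive.

Finally, the definition of $J_t$ gives
$$
H(t)\le\max\Big\{\frac st,\frac{1-s}{1-t}\Big\}H(s),\qquad 0<s,t<1,\tag{12}
$$
which proves continuity. ∎

## Appendix B: Proof of Results in Section 4

### B.1 Proof of Theorem 4.1

For $0\le p<1$, put
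$$g_p(t):=\frac{V^2}{(1+p)(1-tp)}.$$
We claim that, for $a,d\ge0$,
$$
\frac{a^2}t+\frac{d^2}{2(1-t)}\ge g_p(t)\ \text{ for all }t\in(0,1)
\iff
\sqrt{1-p^2}\,a+\sqrt{\tfrac{1+p}2}\,d\ge V.\tag{13}
$$
Indeed, $u=t(1-p)/(1-tp)$ ranges over $(0,1)$, and the left inequality reads
$$\frac{(1-p^2)a^2}{u}+\frac{(1+p)d^2}{2(1-u)}\ge V^2.$$
So (13) follows from (2).

*Lower bound.* Let $U$ be an outcome, and let $P$ be a matching of $(Z,M,U)$ optimal for $U$. Let $w$ be the mass of $\tau_P$ and $\bar p$ the mean of $\tau_P/w$. By (5),
$$w\ge\frac{V^2}{1+\kappa},\qquad w(1+\bar p)\ge V^2.$$
Also $\bar p<1$, since $\tau_P$ has no atom at $1$. Lemma 3.1 and Jensen's inequality give, for all $t$,
$$J_t(U)=Q_{t,P}(U)\ge h_{\tau_P}(t)\ge\frac{w}{1-t\bar p}.$$

Let $p$ be the point of $[0,\kappa]$ nearest to $\bar p$. Then $p<1$, and $w/(1-t\bar p)\ge g_p(t)$ in each of three cases.

- If $0\le\bar p\le\kappa$, use $w\ge V^2/(1+\bar p)$.
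- If $\bar p>\kappa$, use $w\ge V^2/(1+\kappa)$ and $1-t\bar p\le1-t\kappa$.
- If $\bar p<0$, use $w\ge V^2/(1+\bar p)$ and $(1+\bar p)(1-t\bar p)\le1-\bar p^2\le1$.

Since $p$ does not depend on $t$, (13) yields both (3) and $\ell\ge\ell^-$.

*Upper bound.* By (10), $\ell\le\Lambda H^+$. Put $t^*=\kappa/(1+\kappa)$, and consider the expression maximized in (6) for $H^+$.

For $t\le t^*$, it equals $\frac{t}{1-t}\cdot\frac{\Delta^2-d^2}2$, which is non-decreasing. For $t\ge t^*$, it equals the concave function $tV^2-\frac{td^2}{2(1-t)}$. The supremum of the latter over $(0,1)$ is $(V-d/\sqrt2)^2$, reached at $t=1-d/(\sqrt2V)$, possibly as an endpoint limit.

This value of $t$ is at least $t^*$ exactly when $d\le\sqrt2V/(1+\kappa)$. Otherwise the supremum in (6) is at $t^*$ and equals $\kappa(\Delta^2-d^2)/2$. Thus $\Lambda H^+=\ell^+$.

*Sharpness.* Scale to $V=1$. We apply Theorem 5.1, whose proof does not use the present theorem, to
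$$
\mathcal A^+=\Big\{\delta_0,\ \frac{\delta_1}{1+\kappa}\Big\},\qquad
\mathcal A^-=\Big\{\frac{\delta_p}{1+p}:0\le p\le\kappa,\ p<1\Big\}.
$$
Both sets lie in $\mathcal T$ and contain $\delta_0$. Their envelopes are $H^+$ and $H^-:=\inf_p g_p$, and both tend to $1/(1+\kappa)$ as $t\to0$.

Let the approximating instances have profiles $H_j$ and frontiers $\ell_j$. By (10),
$$(1-t)H_j(t)\le\Delta_j^2/2\le H_j(t).$$
Letting $j\to\infty$ and then $t\to0$ gives $\kappa_j\to\kappa$. We have $\ell_j(0)=1=\ell^\pm(0)$, and $\ell_j(d)\to\Lambda H^\pm(d)$ for $d>0$. This settles the upper curve.

For the lower curve, put $a=\Lambda H^-(d)$. By (13), $a\le\inf_p\Lambda g_p(d)=\ell^-(d)$. Passing to the limit in (3) gives some $p\in[0,\kappa]$ with
$$1\le\sqrt{1-p^2}\,a+\sqrt{(1+p)/2}\,d.$$
If $p<1$, then $a\ge\ell^-(d)$. If $p=1$, then $\kappa=1$ and $d=\Delta=1$, where $\ell^-(d)=0$. Hence $a=\ell^-(d)$ in both cases. ∎

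### B.2 Proof of Theorem 4.2

Put $N=M-B$. By Lemma 2.1(c), $\langle N,B\rangle=0$, $\|N\|_2=V$ and $Q_{t,P_B}(G_t)=V^2$.

If $H(t)=V^2$, then $H(t)\le J_t(G_t)\le Q_{t,P_B}(G_t)=H(t)$. So $G_t$ is Pareto optimal and $P_B$ is optimal for it.

Conversely, suppose that $G_t$ is Pareto optimal. Since $0<L(G_t)=tV<V$, we have $0<D(G_t)<\Delta$. By Lemma 2.2, $G_t$ minimizes $J_s$ for some $s\in(0,1)$. Let $P$ be a matching of $(Z,M,B)$ optimal for $G_t$. Then $G_t$ minimizes $Q_{s,P}$, so Lemma 3.1 gives $G_t=(1-s)M+sPG_t$. As $G_t=B+(1-t)N$, this means
$$PG_t=B+\frac{s-t}sN.$$
Also $V(G_t)\ge V-L(G_t)=(1-t)V$. By Lemma 2.1(b),
$$
(1-t)^2V^2\le\|G_t\|_2^2-\|PG_t\|_2^2=\Big((1-t)^2-\frac{(s-t)^2}{s^2}\Big)V^2.
$$
Hence $s=t$ and $PG_t=B$. Therefore $H(t)=Q_{t,P}(G_t)=tV^2+(1-t)V^2=V^2$.

By continuity and Corollary 3.1, the set $\{t:H(t)=V^2\}$ has the stated form. On this set, (10) gives $V^2\le\Delta^2/(2(1-t))$, that is, $t\ge\kappa/(1+\kappa)$.

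If $\kappa=0$, then $H\equiv V^2$ by (10). This gives the second item, and the first follows from (2). The first item, applied to $U=M$, implies $\kappa=0$. The second implies $t_c=0$, and hence $\kappa=0$. ∎

## Appendix C: Proof of Results in Section 5

Write $|x|$ for the Hamming weight on a binary cube, where addition is modulo $2$.

### C.1 A Collision Bound

**Lemma C.1.** *If $\xi,\xi'$ are independent points of a binary cube with common law $\eta$, and $\max_x\eta(x)\le\beta$, then $\mathbb P(|\xi+\xi'|\le1)\le\sqrt{3\beta}$.*

*Proof.* Let $\mathsf b(x)$ be the closed Hamming ball of radius $1$. Balls with distinct centers share at most two points. By Cauchy–Schwarz,
$$
\Big(\sum_x\eta(x)\,\eta(\mathsf b(x))\Big)^2\le\sum_x\eta(x)\,\eta(\mathsf b(x))^2=\sum_{y,y'}\eta(y)\eta(y')\,\eta(\mathsf b(y)\cap\mathsf b(y')).
$$
The terms with $y=y'$ contribute at most $\beta$, and the others at most $2\beta$. ∎

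### C.2 Realization of Finite Envelopes

**Lemma C.2.** *Let $\tau_1=\delta_0$ and $\tau_2,\dots,\tau_q\in\mathcal T$. There are instances with $k=2^r$ equally likely groups such that $V_k\to1$ and $H_k(t)\to\min_jh_{\tau_j}(t)$ for every $t$, as $r\to\infty$.*

*Proof.* **Step 1: Construction.** Put $\psi_j(0)=0$ and
$$\psi_j(m):=\int(1+p+\dots+p^{m-1})\,d\tau_j(p),\qquad m\ge1.$$
Then
$$
h_{\tau_j}(t)=(1-t)\sum_{m\ge1}t^{m-1}\psi_j(m),\qquad \psi_j(m)\le m\,\psi_j(1).\tag{14}
$$
Since $\tau_j\in\mathcal T$, we have $\psi_j(2)\ge1$, and hence $\psi_j(1)\ge\frac12$. Partial geometric sums are nonnegative on $[-1,1]$, so $\psi_j(m)\ge\psi_j(2)\ge1$ for all $m\ge2$.

Let $\mathcal Z=\mathbb F_2^r$ and $\mathcal C=\mathbb F_2^{\{1,\dots,q\}\times\mathcal Z}$. Let $|x|_j$ be the weight of $x$ in the block $\{j\}\times\mathcal Z$. There is a map $\Theta$ from $\mathcal C$ into some $\mathbb R^n$ with
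$$
\tfrac12\|\Theta(x)-\Theta(x')\|^2=\sum_{j=1}^q\psi_j(|x+x'|_j).\tag{15}
$$

To see this, take $p\in[-1,1)$ and unit vectors $v_0,v_1$ with inner product $p$. The map $x\mapsto\bigotimes_{a\in\mathcal Z}v_{x_{j,a}}$ has squared distances $2(1-p^{|x+x'|_j})$. Squared Euclidean distances on a finite set form a closed convex cone. We may therefore divide by $1-p$, include $p=1$ as a limit, integrate against $\tau_j$, and sum over $j$. This gives (15).

The map $\Theta$ is injective. Moreover,
$$
|x+x'|\ge2\quad\Longrightarrow\quad\tfrac12\|\Theta(x)-\Theta(x')\|^2\ge1,\tag{16}
$$
because either one block has weight at least $2$, or two blocks have weight $1$.

Let $\xi$ be uniform on $\mathcal C$, and set
$$M:=\Theta(\xi),\qquad Z:=\sum_{j,a}\xi_{j,a}\,a\in\mathbb F_2^r.$$
Then $Z$ is uniform on $k$ values, and $\xi$ is a function of $M$.

**Step 2: Upper bound.** Fix $j$. Obtain $\xi_1$ from $\xi_0$ by flipping the coordinate $(j,a)$, where $a$ is uniform and independent of $\xi_0$. Since $Z_1=Z_0+a$, this is a matching.

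The first $m$ flips are distinct with probability at least $1-m^2/k$. Thus $\frac12\mathbb E\|M_0-M_m\|^2$ tends to $\psi_j(m)$, and it is at most $m\psi_j(1)$. By (7), (8), (14) and dominated convergence,
$$\limsup_kH_k(t)\le h_{\tau_j}(t).$$

**Step 3: The value of $V_k$.** Lemma 2.1(b), applied to this matching with $j=1$, gives $V_k^2\le\psi_1(2)=1$.

Under $P_B$, the points $\xi_0,\xi_1$ are independent and identically distributed given $B$. Their conditional atoms are at most $1/k$, because $Z$ is a function of $\xi$ and is uniform given $B$. By Lemma C.1 and (16),
$$V_k^2=\tfrac12\mathbb E\|M_0-M_1\|^2\ge1-\sqrt{3/k}.$$

**Step 4: Lower bound.** Let $U$ be any outcome, and let $(S_0,S_1)$ be a matching of $S=(\xi,U)$ optimal for $U$. Since $Z_1\perp S_0$,
$$
\mathbb P(\xi_1=x\,|\,S_0)\le1/k\qquad\text{for all }x\in\mathcal C.\tag{17}
$$

For $1\le j\le q$, let $A_j$ be the event that $\xi_0$ and $\xi_1$ differ in exactly one coordinate, which lies in block $j$. Let $A_0=\{|\xi_0+\xi_1|\ge2\}$, and put $w_j=\mathbb P(A_j)$. These events are disjoint and symmetric in $(S_0,S_1)$. By (17), $\sum_{j=0}^qw_j\ge1-1/k$. We discard the indices with $w_j=0$.

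Under $\mathbb P^j:=\mathbb P(\cdot|A_j)$, the pair is still exchangeable. Extend it to its own stationary reversible chain, and put
$$c_j(m):=\tfrac12\mathbb E^j\|M_0-M_m\|^2.$$
Lemma 3.1 requires only exchangeability. Applying it under each $\mathbb P^j$ gives
$$
J_t(U)=\mathbb E\Big[\frac{\|M_0-U_0\|^2}t+\frac{\|U_0-U_1\|^2}{2(1-t)}\Big]\ \ge\ (1-t)\sum_{m\ge1}t^{m-1}\sum_jw_jc_j(m).\tag{18}
$$

We next show that the conditioned chains still have spread-out transitions. Let $\alpha_j(s)=\mathbb P(A_j|S_0=s)$. Under $\mathbb P^j$, the law of $S_0$ has density $\alpha_j/w_j$ with respect to the law of $S$. By (17),
$$\beta_j(s):=\max_x\mathbb P^j(\xi_1=x\,|\,S_0=s)\le\frac1{k\,\alpha_j(s)}.$$
By stationarity, it follows that
$$
\mathbb E^j\beta_j(S_i)\le\frac1{kw_j}\qquad\text{for all }i.\tag{19}
$$

*Case $j\ge1$.* Each step flips one coordinate of block $j$. Given $S_0,\dots,S_i$, the next step repeats an earlier coordinate with probability at most $i\beta_j(S_i)$. By (19), the first $m$ flips are distinct with probability at least $1-m^2/(kw_j)$. So (15) gives
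$$w_jc_j(m)\ge\Big(w_j-\frac{m^2}k\Big)\psi_j(m).$$

*Case $j=0$.* By (16), $c_0(1)\ge1$. For $m\ge2$, we have $c_0(m)\ge c_0(2)$ by (4), since $p^m\le p^2$ on $[-1,1]$.

By reversibility, $\xi_0$ and $\xi_2$ are independent and identically distributed given $S_1$, with atoms at most $\beta_0(S_1)$. Lemma C.1, (16), (19) and Jensen's inequality give $c_0(2)\ge1-\sqrt{3/(kw_0)}$. Hence
$$w_0c_0(m)\ge w_0-\sqrt{3/k}\qquad\text{for all }m\ge1.$$

Insert both cases into (18), and use (14) and $\min_jh_{\tau_j}\le h_{\delta_0}=1$. We obtain
$$
J_t(U)\ge\Big(1-\frac1k\Big)\min_jh_{\tau_j}(t)-\sqrt{\frac3k}-\frac1k\sum_{j=1}^q\psi_j(1)\sum_{m\ge1}m^3t^{m-1}.
$$
The right side does not depend on $U$ and tends to $\min_jh_{\tau_j}(t)$. ∎

### C.3 Proof of Theorem 5.1

Profiles with $V=1$ take values in $[0,1]$ and are locally equicontinuous by (12). For these profiles and their limits, pointwise convergence is therefore the same as locally uniform convergence, which is metrizable. In particular, the set of functions satisfying the second condition is closed under pointwise limits.

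*(2) ⇒ (1).* This is immediate.

*(1) ⇒ (3).* Let $H_j\to H$, and fix $t_0$. By (5) and (8), there are $\tau_j\in\mathcal T$ with $H_j\le h_{\tau_j}$ and with equality at $t_0$. Their masses are at most $2h_{\tau_j}(t_0)\le2$. A subsequence converges weakly to some $\tau\in\mathcal T$, and then $H\le h_\tau$ with equality at $t_0$. Let $\mathcal A$ consist of one such $\tau$ for each $t_0$, together with $\delta_0$. Since $H\le1$, the envelope of $\mathcal A$ is $H$.

*(3) ⇒ (2).* Suppose first that $\mathcal A$ is finite, and take the instances of Lemma C.2. Add to $M$ an independent non-degenerate Gaussian vector of $L^2$ norm $1/k$. The marginals become absolutely continuous.

By gluing, an outcome for either instance is an outcome for the other, with the same $D$ and with $L$ changed by at most $1/k$. Thus $V$ changes by at most $1/k$, and $\sqrt{H(t)}$ changes by at most $1/(k\sqrt t)$. Rescaling by factors that tend to $1$ makes $V=1$. This proves the second condition for finite $\mathcal A$.

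For general $\mathcal A$, the union of the open sets $\{(t,y):y>h_\tau(t)\}$ equals the union of countably many of them. Hence $H$ is a decreasing limit of finite envelopes that include $\delta_0$. The closedness noted above completes this implication.

*Convergence of the frontiers.* Fix $d>0$ and $0<\varepsilon<\min\{d^2/2,1/2\}$. For $H_j$ and for $H$, the supremum in (6) is nonnegative. The expression inside it is at most $\varepsilon$ for $t\le\varepsilon$, and negative for $t\ge1-\varepsilon$. Therefore
$$|\ell_j(d)^2-\Lambda H(d)^2|\le\varepsilon+\sup_{[\varepsilon,1-\varepsilon]}|H_j-H|.$$
Let $j\to\infty$ and then $\varepsilon\to0$. ∎
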